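# On the Optimal Error Terms in the Composition of $g$-Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that handles several secrets is often analyzed one component at a time, and its leakage must then be bounded from the leakages of its parts. Kawamoto, Chatzikokolakis and Palamidessi bounded the difference between the $g$-leakage of a parallel composition and the sum of the component leakages. Their theorem requires a jointly supported prior, and its error term can exceed the optimal one by an arbitrary amount.

We give lower and upper bounds that hold for every prior on a finite set and are never weaker than theirs. For min-entropy leakage, both error terms are optimal within one bit per component, whatever the prior. The lower term has this precision for all binary gain functions. When the joint gain is the product of the component gains, the upper term is optimal within $1+\log(2+\ln|\mathcal W_i|)$ bits per component, where $\mathcal W_i$ is the component's set of guesses. For secrets with many i.i.d. positions, we determine the exact rate of the optimal upper term for all product gains, and that of the optimal lower term for the min-entropy leakage of two channels. Our upper bound is a linear program, whereas the best lower bound for given component leakages is NP-hard to approximate.

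## 1. Introduction

Most useful systems reveal something about their secret inputs, and quantitative information flow asks how much. Min-entropy leakage [Smi09] answers this for an adversary who must name the secret in one try. The $g$-leakage framework [ACPS12] covers other goals, such as guessing a part of the secret or trying several times, by describing the adversary's reward with a gain function.

Computing leakage directly requires the channel matrix, which may be too large or partly unknown. It is therefore natural to measure the components separately and combine the results. Leakages add up when both the secrets and the gains are independent. Correlation between the secrets breaks additivity in both directions: two outputs may repeat each other, or they may be useless separately and revealing together.

Kawamoto, Chatzikokolakis and Palamidessi [KCP17, Theorem 3.9 and Proposition 3.17] bounded both effects. For a jointly supported prior $\pi$ they proved

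$$
\Bigl|\,I_g\Bigl(\pi,\prod_i C_i\Bigr)-\sum_i I_{g_i}(\pi_i,C_i)\Bigr|\;\le\;\log\frac{M^{\max}_{g,\pi}}{M^{\min}_{g,\pi}}. \tag{1}
$$

The two constants are extreme ratios between the product of the marginal priors and gains and their joint counterparts. A single very unlikely combination of secrets can thus make (1) useless, and an impossible combination makes it inapplicable. The later composition results known to us concern shared inputs or capacities (Section 7), and do not determine the right error terms in (1).

In this paper we replace the two sides of (1) by error terms $B^-$ and $B^+$. They are finite for every prior, they do not involve the channels, and they never exceed the right-hand side of (1). Our main result bounds their distance from the *optimal* error terms for the given prior and gain functions. Table 1 lists the guarantees for $n$ components. None of the distances depends on the prior.

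| Gain functions | Distance of $B^-$ from optimal | Distance of $B^+$ from optimal | Exact rate for i.i.d. positions |
|---|---|---|---|
| identity (min-entropy) | $\le n$ | $\le n$ | upper; lower if $n=2$ |
| binary | $\le n$ | $\le n+\sum_i\log\beta_i$ | upper |
| independent (product) | $\le n+\log\kappa$ | $\le n+\sum_i\log\beta_i$ | upper |
| general joint gain | $\le n+\log\kappa$ | no claim | no claim |

*Table 1: Precision of the new bounds, in bits. Here $\beta_i\le 2+\ln|\mathcal W_i|$, and $\kappa$ is the largest ratio between two non-zero joint gains for the same secret.*

The two sides have different extremal channels. The upper bound is approached by channels that hide the secret in a random list of decoys. The lower bound is approached by channels that either output a rewarding guess or stay silent. We consider only multiplicative leakage, and our guarantees are most informative when $n$ is small or the secrets are large.

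Section 2 fixes notation. Section 3 presents the bounds for $g$-leakage and their near-optimality. Section 4 treats min-entropy leakage and the hardness of the lower bound. Section 5 derives the exact rates, and Section 6 works out examples. Section 7 compares with earlier work, and Section 8 lists open questions. The longer proofs are in the appendices.

## 2. Preliminaries

This section reviews the setting of [KCP17] and defines the optimal error terms. All alphabets are finite, and $\log$ has base 2.

### 2.1. Channels and Their Composition

A *channel* from $\mathcal X$ to $\mathcal Y$ is a stochastic matrix $C$, where $C[x,y]$ is the probability of output $y$ on input $x$. Let $\mathcal I=\{1,\dots,n\}$. The *parallel composition* of channels $C_i$ from $\mathcal X_i$ to $\mathcal Y_i$ is the channel $\prod_iC_i$ on $\mathcal X=\prod_i\mathcal X_i$ with entries $\prod_iC_i[x_i,y_i]$. For $T\subseteq\mathcal I$ we write $\bar T=\mathcal I\setminus T$ and $x_T=(x_i)_{i\in T}$.

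A prior $\pi$ on $\mathcal X$ has marginals $\pi_i$. We discard values of marginal probability zero, so that $\pi_i>0$. The prior is then *jointly supported* if $\pi[x]>0$ for every $x$.

### 2.2. Leakage Measures

For a gain function $g:\mathcal W\times\mathcal X\to[0,1]$, the prior and posterior $g$-vulnerabilities are

$$
V_g(\pi)=\max_w\sum_x\pi[x]g(w,x),\qquad V_g(\pi,C)=\sum_y\max_w\sum_x\pi[x]C[x,y]g(w,x).
$$

Thus $V_g(\pi,C)$ is the largest expected gain of a *strategy* $\sigma:\mathcal Y\to\mathcal W$. The *$g$-leakage* is $I_g(\pi,C)=\log\bigl(V_g(\pi,C)/V_g(\pi)\bigr)$. The identity gain, which is 1 if $w=x$ and 0 otherwise, gives the vulnerability $V$ and the min-entropy leakage $I_\infty$.

Each component has a gain function $g_i:\mathcal W_i\times\mathcal X_i\to[0,1]$. The composition has a *joint gain function* $g$ with guesses in $\mathcal W=\prod_i\mathcal W_i$. As in [KCP17], we require

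$$
g(w,x)=0\iff\prod_ig_i(w_i,x_i)=0. \tag{2}
$$

The gains are *independent* if $g=\prod_ig_i$. They are *binary* if $g$ and all $g_i$ take values in $\{0,1\}$, in which case they are independent by (2). The $k$-tries gain is an example of a binary component gain: a guess is a set of at most $k$ values, and it wins if it contains the secret. We assume $V_g(\pi)>0$, so that all leakages are defined.

Put

$$
\gamma_i(x_i)=\max_{w_i}g_i(w_i,x_i),\qquad v_i^0=V_{g_i}(\pi_i),\qquad v_i^1=\sum_{x_i}\pi_i[x_i]\gamma_i(x_i).
$$

Every channel $C_i$ satisfies $v_i^0\le V_{g_i}(\pi_i,C_i)\le v_i^1$. Knowing this vulnerability is equivalent to knowing the leakage of $C_i$. Inequalities between vectors are meant coordinatewise.

### 2.3. Error Terms

The constants $M^{\min}_{g,\pi}$ and $M^{\max}_{g,\pi}$ in (1) are the minimum and the maximum of

$$
\frac{\prod_i\pi_i[x_i]g_i(w_i,x_i)}{\pi[x]g(w,x)}
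$$

over the pairs $(w,x)$ with non-zero denominator.

**Definition 2.1 (Optimal error terms).** For a fixed prior and fixed gain functions, let

$$
\Delta^{\pm}=\sup_{C_1,\dots,C_n}\;\pm\Bigl(I_g\Bigl(\pi,\prod_iC_i\Bigr)-\sum_iI_{g_i}(\pi_i,C_i)\Bigr).
$$

These are the smallest constants that can be used on the upper and the lower side of (1), respectively.

## 3. Compositionality Results on $g$-Leakage

We first define two functions of the component vulnerabilities (Section 3.1) and show that they enclose the vulnerability of the composition (Section 3.2). We then describe channels that approach them (Section 3.3) and derive the main theorem (Section 3.4).

### 3.1. Measures $U$ and $L$

The upper bound constrains the expected gain that an adversary can collect at each secret. Let $\rho(x)$ be the maximum of $g(w,x)/\prod_ig_i(w_i,x_i)$ over the guesses with non-zero denominator, or 0 if there are none. For independent gains, $\rho(x)=1$ whenever $\prod_i\gamma_i(x_i)>0$.

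**Definition 3.1.** For $v\in(0,\infty)^n$, let $U(v)$ be the maximum of $\sum_x\pi[x]\rho(x)h(x)$ over all $h:\mathcal X\to[0,\infty)$ such that

$$
\sum_{x_T}h(x)\prod_{i\in T}\pi_i[x_i]\;\le\;\prod_{i\in T}v_i\prod_{i\notin T}\gamma_i(x_i)\qquad\text{for all }T\subseteq\mathcal I\text{ and all }x_{\bar T}. \tag{3}
$$

This is a linear program with $|\mathcal X|$ variables and $\prod_i(1+|\mathcal X_i|)$ constraints besides non-negativity.

The lower bound uses adversaries who attack the components in a set $T$ separately, and choose the other guesses as a function of those already made.

**Definition 3.2.** A *success table* for component $i$ is a non-negative matrix $F_i$ on $\mathcal X_i\times\mathcal W_i$, with row sums at most 1, such that $F_i[x_i,w_i]=0$ whenever $g_i(w_i,x_i)=0$. Its value is

$$
\operatorname{val}(F_i)=\sum_{x_i,w_i}\pi_i[x_i]F_i[x_i,w_i]g_i(w_i,x_i).
$$

For $F=(F_1,\dots,F_n)$ and $0\le v\le v^1$, define

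$$
Z_T(F)=\sum_{w_T}\max_{w_{\bar T}}\sum_x\pi[x]g(w,x)\prod_{i\in T}F_i[x_i,w_i],
$$

$$
L(v)=\min\Bigl\{\max_{T\subseteq\mathcal I}Z_T(F)\;:\;\operatorname{val}(F_i)\ge v_i\text{ for all }i\Bigr\}.
$$

The minimum is taken over a non-empty compact set. Since $Z_\emptyset(F)=V_g(\pi)$, we have $L(v)>0$.

**Proposition 3.3.**

1. $U$ and $L$ are non-decreasing, and $U(v)/\prod_iv_i$ is non-increasing.
2. $U(v)\le\prod_iv_i/M^{\min}_{g,\pi}$.
3. If $\pi$ is jointly supported, then $L(v)\ge\prod_iv_i/M^{\max}_{g,\pi}$.

*Proof.* Increasing $v$ enlarges the feasible set for $U$ and shrinks the one for $L$. If $v\le v'$ and $h$ is feasible for $v'$, then $h\prod_i(v_i/v'_i)$ is feasible for $v$. This proves part 1.

For part 2, combine $\pi[x]\rho(x)\le\prod_i\pi_i[x_i]/M^{\min}_{g,\pi}$ with (3) for $T=\mathcal I$.

For part 3, joint support and (2) give $\pi[x]g(w,x)\ge\prod_i\pi_i[x_i]g_i(w_i,x_i)/M^{\max}_{g,\pi}$ for all $w$ and $x$. Hence $Z_{\mathcal I}(F)\ge\prod_i\operatorname{val}(F_i)/M^{\max}_{g,\pi}$. ∎

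### 3.2. The Posterior $g$-Vulnerability of Parallel Composition

By Proposition 3.3, the next lemma strengthens both parts of [KCP17, Lemma 3.7].

**Lemma 3.4.** For any prior, any joint gain function and any channels $C_i$, with $v_i=V_{g_i}(\pi_i,C_i)$,

$$
L(v)\;\le\;V_g\Bigl(\pi,\prod_iC_i\Bigr)\;\le\;U(v).
$$

*Proof.* See Appendix A.

### 3.3. Channels That Approach the Bounds

The precision of Lemma 3.4 is controlled by parameters of the gain functions alone.

**Definition 3.5.** Let $k_i$ be the largest number of secrets on which one guess in $\mathcal W_i$ has non-zero gain. Put

$$
\kappa=\max_{w,w',x:\;g(w,x)>0}\frac{g(w',x)}{g(w,x)},\qquad
\beta_i=\min\Bigl\{k_i,\;\inf_{\theta>0}\frac{\ln|\mathcal W_i|+e^\theta-1}{\theta}\Bigr\}.
$$

Binary gains have $\kappa=1$, and identity gains also have $\beta_i=1$. Taking $\theta=1$ shows that $\beta_i\le2+\ln|\mathcal W_i|$ for every gain function.

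A success table becomes a channel if the missing mass of each row is sent to an erasure symbol. Against such channels, the simple adversaries of Definition 3.2 lose at most a factor $2^n\kappa$.

**Proposition 3.6.** For any prior, any joint gain function and any success tables $F$, there are channels with

$$
V_{g_i}(\pi_i,C_i)\ge\operatorname{val}(F_i)\ \text{ for all }i,\qquad V_g\Bigl(\pi,\prod_iC_i\Bigr)\le\kappa\sum_TZ_T(F).
$$

In particular, for $0\le v\le v^1$ there are channels with $V_{g_i}(\pi_i,C_i)\ge v_i$ and $V_g(\pi,\prod_iC_i)\le2^n\kappa L(v)$.

*Proof.* See Appendix A.

For the upper bound, each channel outputs its secret together with independently sampled decoys. A guess rarely covers many members of one list, which limits the leakage of that component. An adversary who sees all the lists can use the correlation to pick out the true tuple.

**Proposition 3.7.** Suppose the gains are independent. For any prior and any $v\ge v^0$, there are channels with

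$$
V_{g_i}(\pi_i,C_i)\le\beta_iv_i\ \text{ for all }i,\qquad V_g\Bigl(\pi,\prod_iC_i\Bigr)\ge2^{-n}U(v).
$$

*Proof.* See Appendix A.

### 3.4. The $g$-Leakage of Parallel Composition

The new error terms are

$$
B^+=\log\frac{U(v^0)}{V_g(\pi)},\qquad
B^-=\sup_{v^0\le v\le v^1}\log\Bigl(\frac{V_g(\pi)}{L(v)}\prod_i\frac{v_i}{v_i^0}\Bigr).
$$

**Theorem 3.8.** Let $\pi$ be any prior and $g$ any joint gain function.

1. For all channels $C_1,\dots,C_n$,
$$
\sum_iI_{g_i}(\pi_i,C_i)-B^-\;\le\;I_g\Bigl(\pi,\prod_iC_i\Bigr)\;\le\;\sum_iI_{g_i}(\pi_i,C_i)+B^+.
$$
2. If $\pi$ is jointly supported, then $B^-$ and $B^+$ are at most $\log(M^{\max}_{g,\pi}/M^{\min}_{g,\pi})$.
3. $B^--n-\log\kappa\le\Delta^-\le B^-$.
4. If the gains are independent, then $B^+-n-\sum_i\log\beta_i\le\Delta^+\le B^+$.

*Proof.* Given channels, let $v_i=V_{g_i}(\pi_i,C_i)$, so that $\sum_iI_{g_i}(\pi_i,C_i)=\log\prod_i(v_i/v_i^0)$. The lower bound in part 1 follows from Lemma 3.4 and the definition of $B^-$. The upper bound follows from Lemma 3.4 and the inequality $U(v)\le U(v^0)\prod_i(v_i/v_i^0)$ of Proposition 3.3. In particular, $\Delta^\pm\le B^\pm$.

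For part 2, apply Lemma 3.4 to channels with a single output. With Proposition 3.3 this gives

$$
\frac{\prod_iv_i^0}{M^{\max}_{g,\pi}}\le L(v^0)\le V_g(\pi)\le U(v^0)\le\frac{\prod_iv_i^0}{M^{\min}_{g,\pi}}.
$$

The claim for $B^+$ is immediate. The claim for $B^-$ follows by also using $L(v)\ge\prod_iv_i/M^{\max}_{g,\pi}$.

For part 3, take the channels of Proposition 3.6 for a given $v$. They show that

$$
\Delta^-\ge\log\prod_i\frac{v_i}{v_i^0}-\log\frac{2^n\kappa L(v)}{V_g(\pi)}.
$$

Now take the supremum over $v$.

For part 4, take the channels of Proposition 3.7 for $v=v^0$. Component $i$ leaks at most $\log\beta_i$, while the composition leaks at least $B^+-n$. ∎

If both the secrets and the gains are independent, part 2 gives $B^\pm=0$, and we recover exact additivity. Example 6.3 shows that the dependence on $\beta_i$ in part 4 cannot be removed.

## 4. Compositionality Results on Min-Entropy Leakage

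In this section all gains are identity gains. The bounds are then nearly optimal at each individual vector of component leakages.

### 4.1. Bounds for Given Component Leakages

A success table is now diagonal, so it is a function $f_i:\mathcal X_i\to[0,1]$. Definition 3.2 becomes

$$
\operatorname{val}(f_i)=\sum_{x_i}\pi_i[x_i]f_i(x_i),\qquad Z_T(f)=\sum_{x_T}\Bigl(\max_{x_{\bar T}}\pi[x]\Bigr)\prod_{i\in T}f_i(x_i). \tag{4}
$$

Scaling $f_i$ down cannot increase any $Z_T$, so we may require $\operatorname{val}(f_i)=v_i$ in the definition of $L(v)$.

Let $\overline V(v)$ be the supremum of $V(\pi,\prod_iC_i)$ subject to $V(\pi_i,C_i)\le v_i$ for all $i$. Let $\underline V(v)$ be its infimum subject to $V(\pi_i,C_i)\ge v_i$ for all $i$.

**Corollary 4.1.** For any prior and any $v^0\le v\le v^1$,

$$
L(v)\le\underline V(v)\le2^nL(v),\qquad 2^{-n}U(v)\le\overline V(v)\le U(v).
$$

*Proof.* Combine Lemma 3.4, the monotonicity of $L$ and $U$, and Propositions 3.6 and 3.7 with $\kappa=\beta_i=1$. ∎

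### 4.2. The Cost of the Lower Bound

For two components, linear programming approximates $\overline V$ within a factor 4 in polynomial time. The minimization that defines $L$ is not convex, and no efficient substitute with similar precision is likely to exist.

**Proposition 4.2.** Fix $0<\varepsilon<1$ and let $n=2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a rational prior on an $N\times N$ set and a rational $v$ with $v^0\le v\le v^1$, always returns a number between $\underline V(v)/N^{1-\varepsilon}$ and $\underline V(v)$.

*Proof.* See Appendix B.

## 5. Exact Rates for Long Secrets

In this section each secret is a string of $m$ positions. The tuples at different positions are independent with law $\pi$, and gains multiply across positions. We write $\pi^m$, $g^m$ and $g_i^m$ for the resulting prior and gains, and $\Delta_m^\pm$ for the optimal error terms. Each $C_i$ is an arbitrary channel on $\mathcal X_i^m$ and need not treat the positions separately. Implied constants do not depend on $m$.

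We write $H$ for Shannon entropy, $D$ for relative entropy, and $Q_{\bar T}$ for the marginal of $Q$ on the components in $\bar T$.

### 5.1. The Upper Rate for Independent Gains

For $\nu\in\mathbb R^n$ and a distribution $Q$ on $\{x:\pi[x]\prod_i\gamma_i(x_i)>0\}$, put

$$
\varphi_T(Q)=\mathbb E_Q\log\pi+H(Q_{\bar T})+\sum_{i\in T}\bigl(\nu_i-\mathbb E_Q\log\pi_i\bigr)+\sum_{i\notin T}\mathbb E_Q\log\gamma_i.
$$

Define $\Phi^+(\nu)=\max_Q\min_{T\subseteq\mathcal I}\varphi_T(Q)$. This is a concave maximization whose size does not depend on $m$.

**Theorem 5.1.** Suppose the gains are independent. Let $\pi$ be any prior, and let $\nu_i\ge\log v_i^0$ for all $i$.

1. If $V_{g_i^m}(\pi_i^m,C_i)\le2^{m\nu_i}$ for all $i$, then $V_{g^m}(\pi^m,\prod_iC_i)\le2^{m\Phi^+(\nu)}$.
2. There are channels with $V_{g_i^m}(\pi_i^m,C_i)\le2^{m\nu_i+O(\log m)}$ and $V_{g^m}(\pi^m,\prod_iC_i)\ge2^{m\Phi^+(\nu)-O(\log m)}$.
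3. With $\delta^+=\Phi^+(\log v_1^0,\dots,\log v_n^0)-\log V_g(\pi)$,
$$
m\delta^+-O(\log m)\le\Delta_m^+\le m\delta^+.
$$

*Proof.* See Appendix B.

The function $\Phi^+$ depends on the gains only through the $\gamma_i$. Consequently, for binary gains under which every secret has a winning guess, it is the same function as for min-entropy. Only the range of $\nu$ changes.

### 5.2. The Lower Rate for Min-Entropy Leakage

Let $n=2$ and use identity gains. Put $a_1(x_1)=\max_{x_2}\pi[x_1,x_2]$ and $a_2(x_2)=\max_{x_1}\pi[x_1,x_2]$. For distributions $Q_i$ on $\mathcal X_i$, let $K(Q_1,Q_2)\in[0,\infty]$ be the minimum of $D(Q\|\pi)$ over all $Q$ with marginals $Q_1$ and $Q_2$.

A *mixture* is a random pair $(Q_1,Q_2)$ of distributions that takes finitely many values. We associate with it the averages

$$
d_i=\mathbb E\,D(Q_i\|\pi_i),\qquad \alpha_i=\mathbb E\sum_{x_i}Q_i[x_i]\log\frac{a_i(x_i)}{\pi_i[x_i]},\qquad \bar K=\mathbb E\,K(Q_1,Q_2).
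$$

For $\nu_1,\nu_2\le0$, define

$$
\Phi^-(\nu)=\inf\;\max\bigl\{\log V(\pi),\;\nu_1+\alpha_1,\;\nu_2+\alpha_2,\;\nu_1+\nu_2+d_1+d_2-\bar K\bigr\}, \tag{5}
$$

where the infimum is over the mixtures with $d_i\le-\nu_i$ for $i=1,2$. Only five averages occur, so six values suffice by Carathéodory's theorem. (If $\bar K=\infty$, keep one value with $K=\infty$ and reduce the others using the four finite averages.)

**Theorem 5.2.** Let $n=2$, let the gains be identity gains, let $\pi$ be any prior, and let $\nu_1,\nu_2\le0$.

1. If $V(\pi_i^m,C_i)\ge2^{m\nu_i}$ for $i=1,2$, then $V(\pi^m,C_1\times C_2)\ge2^{m\Phi^-(\nu)}$.
2. There are channels with $V(\pi_i^m,C_i)\ge2^{m\nu_i-o(m)}$ and $V(\pi^m,C_1\times C_2)\le2^{m\Phi^-(\nu)+o(m)}$.
3. We have $m\delta^--o(m)\le\Delta_m^-\le m\delta^-$, where
$$
\delta^-=\sup_{\nu\le0}\bigl\{\nu_1+\nu_2-\Phi^-(\nu)\bigr\}+\log\frac{V(\pi)}{V(\pi_1)V(\pi_2)}.
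$$

*Proof.* See Appendix B.

## 6. Evaluation on Examples

We give two examples in which the improvement over (1) is unbounded, and one that shows a limit of $B^+$. All three have $n=2$.

**Example 6.1 (Two different senders).** An anonymity protocol with $N\ge2$ users is run twice, and the same user rarely or never sends both messages. Let $\pi[x_1,x_2]=c$ for $x_1\ne x_2$ and $\pi[x,x]=\varepsilon c$, where $0\le\varepsilon<1$ and $c$ normalizes. For identity gains, the error term in (1) is $\log(1/\varepsilon)$. For $\varepsilon=0$, (1) does not apply.

Let $\ell_i=2^{I_\infty(\pi_i,C_i)}=Nv_i$. In (4) we have $\sum_xf_i(x)=\ell_i$, so $Z_{\{i\}}=c\ell_i$ and

$$
Z_{\{1,2\}}\ge c\Bigl(\ell_1\ell_2-\sum_xf_1(x)f_2(x)\Bigr)\ge c\bigl(\ell_1\ell_2-\min\{\ell_1,\ell_2\}\bigr).
$$

Constraint (3) with $T=\{1,2\}$ gives $U(v)\le c\ell_1\ell_2$. As $V(\pi)=c$, we obtain

$$
\max\bigl\{\ell_1,\;\ell_2,\;\ell_1\ell_2-\min\{\ell_1,\ell_2\}\bigr\}\le2^{I_\infty(\pi,C_1\times C_2)}\le\ell_1\ell_2.
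$$

The left side is at least $\ell_1\ell_2/2$. Thus $B^-\le1$ and $B^+=0$ for all $N$ and $\varepsilon$.

**Example 6.2 (Password reuse).** A user draws a password from a distribution $\mu$ with at least two values. With probability $\varepsilon<1$ she reuses it on a second system, and otherwise she draws again. Take independent $k$-tries gains. The error term in (1) is

$$
\log\Bigl(1+\frac{\varepsilon}{(1-\varepsilon)\min_x\mu[x]}\Bigr),
$$

so it is governed by the rarest password.

The constraints for $T=\emptyset$ and $T=\{1,2\}$ give $U(v)\le(1-\varepsilon)v_1v_2+\varepsilon$. The term $Z_{\{1,2\}}$ gives $L(v)\ge(1-\varepsilon)v_1v_2$. Since $L(v^0)\le V_g(\pi)\le U(v^0)$,

$$
B^\pm\le\log\Bigl(1+\frac{\varepsilon}{(1-\varepsilon)v_1^0v_2^0}\Bigr).
$$

This depends on $\mu$ only through the total probability of the $k$ most common passwords.

**Example 6.3 (Dependence on $\beta_i$).** Let $\pi$ be uniform on the diagonal of an $N\times N$ set, with $N=k^2$, and take independent $k$-tries gains. Then $v_i^0=V_g(\pi)=1/k$. The indicator of the diagonal satisfies (3) at $v^0$, so $U(v^0)=1$ and $B^+=\log k$.

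Now take any channels, with vulnerabilities $v_i\ge1/k$. Write $C_i=C_i'+C_i''$, where $C_i'$ keeps the $k$ largest entries of each column. Let $b_i(y)$ be the sum of column $y$ of $C_i'$. Then $\sum_yb_i(y)=Nv_i$ and $C_i''[x,y]\le b_i(y)/k$. For all $x,y_1,y_2$,

$$
C_1[x,y_1]C_2[x,y_2]\le C_1'[x,y_1]C_2[x,y_2]+C_1[x,y_1]C_2'[x,y_2]+\frac{b_1(y_1)b_2(y_2)}{k^2}.
$$

A joint guess wins on at most $k$ diagonal points. Summing the first two terms over all $x$, and the third over these points, gives

$$
V_g(\pi,C_1\times C_2)\le v_1+v_2+kv_1v_2\le3kv_1v_2.
$$

Hence $\Delta^+\le\log3$. Since $\beta_1\le k$, we get $B^+-\Delta^+\ge\log(k/3)\ge\log(\beta_1/3)$.

## 7. Related Work

The closest work is [KCP17], from which we take the problem and the model. In our notation, its posterior bounds use only the constraint $T=\mathcal I$ of (3) and only the term $Z_{\mathcal I}$, each combined with a worst-case ratio. For min-entropy leakage it also improves the bounds by deleting small probabilities from the prior, without a guarantee of optimality.

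Barthe and Köpf [BK11] and Espinoza and Smith [ES13] prove composition rules for min-capacity, which Issa, Wagner and Kamath [IWK20] develop as maximal leakage. For a shared input, Américo, Alvim and McIver [AAM18, Theorem 1] bound the $g$-leakage below by the larger component leakage. They bound it above by the $g$-leakage of one component plus the min-capacity of the other. Capacities are additional information about the channels, so these upper bounds complement ours, and our optimality claims concern bounds that use only the component $g$-leakages. Composition for the Bayes security metric is treated in [CCPT23]. Bordenabe and Smith [BS16] study what a single channel reveals about a correlated secret.

Several of our tools come from other areas. Having one constraint per subset of components is the pattern of Slepian–Wolf coding [SW73]. For that problem, Jose and Kulkarni [JK18] give linear programming converses, and Oohama and Han [OH94] study the exponent of correct decoding, of which $\Phi^+$ is an analogue. Those works restrict the number of outputs of each component, whereas we restrict its $g$-vulnerability.

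Independent sampling, as used in Proposition 3.7, is familiar from correlation gaps [ADSY12] and one-shot coding [LA21]. The estimate that produces $\beta_i$ is the standard one from randomized rounding [RT87]. In Theorem 5.2, the analysis of $Z_{\{1,2\}}$ follows Yu's treatment of reverse Brascamp–Lieb inequalities [Yu21], with a sequential coupling in the style of Marton [Mar86]. Our contribution there is the reduction from arbitrary channels to the four terms in (4), and their simultaneous control by one mixture.

## 8. Conclusion and Future Work

We have extended the composition theorem for $g$-leakage to all priors and bounded how much further it can be improved. The remaining room does not depend on the prior. For the upper term, this was shown for independent gains.

Three questions remain open here. The exact lower rate is not determined for three or more components, or for gains other than the identity. We have no optimality guarantee for $B^+$ under general joint gains. Finally, Example 6.3 forces a loss of about $\log\beta_1$ where Theorem 3.8 allows about $\log\beta_1+\log\beta_2$, and we do not know the true worst case.

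## Appendix A. Omitted Proofs from Section 3

### Proof of Lemma 3.4

Write $C=\prod_iC_i$.

*Upper bound.* Let $\sigma$ be an optimal strategy for $C$, with coordinates $\sigma(y)_i\in\mathcal W_i$. Put

$$
h(x)=\sum_y\prod_iC_i[x_i,y_i]\,g_i(\sigma(y)_i,x_i).
$$

By (2), $g(w,x)\le\rho(x)\prod_ig_i(w_i,x_i)$ for all $w$ and $x$. Hence $V_g(\pi,C)\le\sum_x\pi[x]\rho(x)h(x)$, and it suffices to verify (3).

Let $u_i(y_i)=\max_{w_i}\sum_{x_i}\pi_i[x_i]C_i[x_i,y_i]g_i(w_i,x_i)$, so that $\sum_{y_i}u_i(y_i)=v_i$. Fix $T$ and $x_{\bar T}$. For each fixed $y$ the sum over $x_T$ factors, and therefore

$$
\sum_{x_T}h(x)\prod_{i\in T}\pi_i[x_i]
\le\sum_y\prod_{i\in T}u_i(y_i)\prod_{i\notin T}C_i[x_i,y_i]\gamma_i(x_i)
=\prod_{i\in T}v_i\prod_{i\notin T}\gamma_i(x_i).
$$

*Lower bound.* Let $\sigma_i$ be an optimal strategy for $C_i$ alone, and let $G_i[x_i,w_i]$ be the probability that it guesses $w_i$ on input $x_i$. Obtain $F_i$ from $G_i$ by setting the entries of zero gain to 0. Then $F_i$ is a success table of value $v_i$.

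Fix $T$, and let $\tau(w_T)$ attain the maximum over $w_{\bar T}$ in $Z_T(F)$. Consider the strategy that guesses $w_i=\sigma_i(y_i)$ for $i\in T$ and $w_{\bar T}=\tau(w_T)$. The outputs are independent given $x$, so its expected gain is

$$
\sum_{w_T}\sum_x\pi[x]\,g\bigl((w_T,\tau(w_T)),x\bigr)\prod_{i\in T}G_i[x_i,w_i]\;\ge\;Z_T(F).
$$

Thus $V_g(\pi,C)\ge\max_TZ_T(F)\ge L(v)$. ∎

### Proof of Proposition 3.6

Let $C_i$ have outputs in $\mathcal W_i\cup\{\bot\}$, with $C_i[x_i,w_i]=F_i[x_i,w_i]$ and the rest of each row on $\bot$. Guessing the output whenever it is not $\bot$ shows that $V_{g_i}(\pi_i,C_i)\ge\operatorname{val}(F_i)$.

Group the joint outputs by the set $T$ of components that do not output $\bot$. Since $C_i[x_i,\bot]\le1$, the group $T$ contributes to $V_g(\pi,\prod_iC_i)$ at most

$$
\sum_{w_T}\max_{w'\in\mathcal W}\sum_x\pi[x]g(w',x)\prod_{i\in T}F_i[x_i,w_i].
$$

Consider a non-zero term of the inner sum. The definition of a success table gives $g_i(w_i,x_i)>0$ for $i\in T$, and (2) gives $g_i(w'_i,x_i)>0$ for all $i$. By (2) again, the guess $(w_T,w'_{\bar T})$ has non-zero gain at $x$. Hence

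$$
g(w',x)\le\kappa\,g\bigl((w_T,w'_{\bar T}),x\bigr),
$$

and the group contributes at most $\kappa Z_T(F)$. Summing over $T$ proves the first claim. The second follows by choosing $F$ to attain $L(v)$. ∎

### Proof of Proposition 3.7

*Construction.* Put $p_i(x_i)=\pi_i[x_i]\gamma_i(x_i)/v_i$. This is at most 1, because $\pi_i[x_i]\gamma_i(x_i)\le v_i^0\le v_i$. Let $S_i\subseteq\mathcal X_i$ contain each $x_i$ with probability $p_i(x_i)$, independently over all $i$ and $x_i$. The outputs of $C_i$ are the subsets of $\mathcal X_i$. If $p_i(x_i)>0$, set

$$
C_i[x_i,s]=\Pr[S_i=s\mid x_i\in S_i]=\frac{\Pr[S_i=s]\;\mathbf 1\{x_i\in s\}}{p_i(x_i)}.
$$

If $p_i(x_i)=0$, the channel outputs $\emptyset$. Such inputs have $\gamma_i(x_i)=0$ and contribute to no vulnerability.

*The components.* From the definition of $C_i$,

$$
V_{g_i}(\pi_i,C_i)=v_i\;\mathbb E\max_{w\in\mathcal W_i}R_w,\qquad R_w=\sum_{x_i\in S_i}\frac{g_i(w,x_i)}{\gamma_i(x_i)}.
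$$

Each $R_w$ is at most $k_i$. It is also a sum of independent variables in $[0,1]$, with

$$
\mathbb ER_w=\frac1{v_i}\sum_{x_i}\pi_i[x_i]g_i(w,x_i)\le\frac{v_i^0}{v_i}\le1.
$$

For $\theta>0$ and $z\in[0,1]$ we have $e^{\theta z}\le1+(e^\theta-1)z$. Hence $\mathbb Ee^{\theta R_w}\le\exp(e^\theta-1)$. By Jensen's inequality,

$$
\theta\;\mathbb E\max_wR_w\le\ln\sum_w\mathbb Ee^{\theta R_w}\le\ln|\mathcal W_i|+e^\theta-1.
$$

This proves $V_{g_i}(\pi_i,C_i)\le\beta_iv_i$.

*The composition.* Write $S=\prod_iS_i$, $p(x)=\prod_ip_i(x_i)$ and $\gamma(x)=\prod_i\gamma_i(x_i)$. Independence of the gains gives $\max_wg(w,x)=\gamma(x)$. With a maximum over the empty set read as 0,

$$
V_g\Bigl(\pi,\prod_iC_i\Bigr)=\mathbb E\max_w\sum_{x\in S}\frac{\pi[x]g(w,x)}{p(x)}\;\ge\;\mathbb E\max_{x\in S}\frac{\pi[x]\gamma(x)}{p(x)}. \tag{6}
$$

Let $h$ attain $U(v)$. The constraint for $T=\emptyset$ says that $h\le\gamma$. Put $t=h/\gamma$ where $\gamma>0$, and $t=0$ elsewhere. Then $U(v)=\sum_x\pi[x]\gamma(x)t(x)$, and (3) gives

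$$
\sum_{x_T}t(x)\prod_{i\in T}p_i(x_i)\le1\qquad\text{for all }T\text{ and }x_{\bar T}. \tag{7}
$$

Let $J=\sum_{x\in S}t(x)$. For any $x$ with $t(x)>0$,

$$
\mathbb E[J\mid x\in S]=\sum_{x'}t(x')\prod_{i:\,x'_i\ne x_i}p_i(x'_i)\le2^n.
$$

Indeed, for each $T$, the tuples $x'$ that differ from $x$ exactly on $T$ contribute at most 1 by (7).

When $J>0$, the maximum in (6) is at least the average with weights $t(x)/J$. Therefore

$$
V_g\Bigl(\pi,\prod_iC_i\Bigr)\ge\sum_{x:\,t(x)>0}\pi[x]\gamma(x)t(x)\;\mathbb E\Bigl[\frac1J\Bigm|x\in S\Bigr]\ge2^{-n}U(v),
$$

where the last step is Jensen's inequality for $z\mapsto1/z$. ∎

## Appendix B. Omitted Proofs from Sections 4 and 5

### Proof of Proposition 4.2

It is NP-complete to decide, given a bipartite graph and an integer $k$, whether the graph contains a complete bipartite subgraph with $k$ vertices on each side [Joh87]. Adding isolated vertices, we may assume that its sides $A_1$ and $A_2$ both have size $s\ge k\ge1$.

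Add a new vertex $*$ to each side. For $a\in A_1$ and $b\in A_2$, let $R[a,b]$ be 0 if $ab$ is an edge and 1 otherwise. Complete the matrix by

$$
R[a,*]=1+\deg a,\qquad R[*,b]=1+\deg b,\qquad R[*,*]=1.
$$

Every row and column indexed by an original vertex sums to $s+1$. Let $r=O(s^2)$ be the sum of all entries, and choose a polynomially bounded integer $q$ with $q^\varepsilon>4r^3(s+1)$. Put

$$
\mathcal X_i=(A_i\cup\{*\})\times\{1,\dots,q\},\qquad\pi[(a,j),(b,j')]=\frac{R[a,b]}{rq^2},\qquad v_1=v_2=\frac{k(s+1)}r.
$$

Then $N=(s+1)q$ and $v_i^0\le1/q\le v_i\le1$.

Suppose the subgraph exists. Let $f_i$ be the indicator of the copies of its vertices in $A_i$. Then $\operatorname{val}(f_i)=v_i$ and $Z_{\{1,2\}}=0$. Since $\pi[x]\le\pi_i[x_i]/q$ for $i=1,2$, the other three terms in (4) are at most $1/q$. Corollary 4.1 gives $\underline V(v)\le4/q$.

Suppose it does not exist, and let $\operatorname{val}(f_i)\ge v_i$. Let $\bar f_i(a)$ be the average of $f_i$ over the copies of $a$, and let $S_i=\{a:\bar f_i(a)\ge1/r\}$. The marginal probability of $S_i$ is at least

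$$
v_i-\frac1r>\frac{(k-1)(s+1)}r.
$$

So each $S_i$ contains either $*$ or at least $k$ original vertices. In all cases $S_1\times S_2$ contains a non-zero entry of $R$. Hence

$$
Z_{\{1,2\}}=\frac1r\sum_{a,b}R[a,b]\bar f_1(a)\bar f_2(b)\ge r^{-3},
$$

and $\underline V(v)\ge L(v)\ge r^{-3}$.

The choice of $q$ ensures $r^{-3}/N^{1-\varepsilon}>4/q$. An algorithm as in the statement would therefore distinguish the two cases. ∎

### Standard Facts on Types

The *type* of a string is its empirical distribution. We use the following facts [CT06, Section 11.1]. Strings of length $m$ over an alphabet $\mathcal A$ have at most $(m+1)^{|\mathcal A|}$ types. The number of strings of type $Q$ lies between $(m+1)^{-|\mathcal A|}2^{mH(Q)}$ and $2^{mH(Q)}$. Their total probability under $\mu^m$ lies between $(m+1)^{-|\mathcal A|}2^{-mD(Q\|\mu)}$ and $2^{-mD(Q\|\mu)}$.

We also use the following form of Jensen's inequality. If $u\ge0$ is positive on the support of a distribution $P$, then

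$$
\mathbb E_P\log u+H(P)\le\log\sum_zu(z). \tag{8}
$$

### Proof of Theorem 5.1

Let $U_m$ be the value of the program in Definition 3.1 for $\pi^m$ and $g^m$, at $v_i=2^{m\nu_i}$. The largest gain at a string of component $i$ is $\gamma_i^m$, the product of $\gamma_i$ over its positions. We first show that

$$
m\Phi^+(\nu)-O(\log m)\le\log U_m\le m\Phi^+(\nu). \tag{9}
$$

For the upper estimate, let $h$ be optimal, and define the distribution $P=\pi^mh/U_m$. Then

$$
\log U_m=\mathbb E_P\log\pi^m+\mathbb E_P\log h+H(P).
$$

Fix $T$. Apply (8) to the conditional law of $x_T$ given $x_{\bar T}$, use (3), and average over $x_{\bar T}$. This gives

$$
\mathbb E_P\log h+\sum_{i\in T}\mathbb E_P\log\pi_i^m+H(P)-H(P_{\bar T})\le m\sum_{i\in T}\nu_i+\sum_{i\notin T}\mathbb E_P\log\gamma_i^m.
$$

Let $Q$ be the average of the $m$ one-position marginals of $P$. It is supported where $\pi\prod_i\gamma_i>0$, and it does not depend on $T$. Subadditivity and concavity of entropy give $H(P_{\bar T})\le mH(Q_{\bar T})$. The two displays then yield $\log U_m\le m\varphi_T(Q)$ for every $T$.

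For the lower estimate, round a maximizer in the definition of $\Phi^+$ to a type $Q$. Do so without enlarging its support, and change each probability by at most $1/m$. This changes each $\varphi_T$ by $O((\log m)/m)$.

Let $A$ be the set of strings of type $Q$. Its projection $A_{\bar T}$ is the set of strings of type $Q_{\bar T}$. By symmetry under permutations of positions, each fibre of this projection has $|A|/|A_{\bar T}|$ elements. Hence $h=c\mathbf 1_A$ satisfies (3) for

$$
c=\min_T\frac{|A_{\bar T}|}{|A|}\;2^{m\left(\varphi_T(Q)-H(Q_{\bar T})-\mathbb E_Q\log\pi\right)}.
$$

Its objective value is

$$
c\,|A|\,2^{m\mathbb E_Q\log\pi}\ge(m+1)^{-|\mathcal X|}\,2^{m\min_T\varphi_T(Q)}.
$$

This proves (9).

Part 1 now follows from (9), Lemma 3.4 and the monotonicity of $U$. Prior vulnerabilities multiply across positions, so $V_{g^m}(\pi^m)=V_g(\pi)^m$ and $V_{g_i^m}(\pi_i^m)=(v_i^0)^m$. The parameter $\beta_i$ of $g_i^m$ is at most $2+m\ln|\mathcal W_i|$. Thus part 2 follows from (9) and Proposition 3.7, and part 3 follows from (9) and part 4 of Theorem 3.8. ∎

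### Proof of Theorem 5.2

Write $a_i^m$ for the product of $a_i$ over the positions of a string. For the prior $\pi^m$, the terms in (4) are

$$
Z_\emptyset=V(\pi)^m,\qquad Z_{\{i\}}=\sum_{x_i}a_i^m(x_i)f_i(x_i),\qquad Z_{\{1,2\}}=\sum_x\pi^m[x]f_1(x_1)f_2(x_2).
$$

*Part 1.* By Lemma 3.4 and the monotonicity of $L$, it suffices to prove $\max_TZ_T(f)\ge2^{m\Phi^-(\nu)}$ whenever $\operatorname{val}(f_i)=2^{m\nu_i}$. Define the distributions $P_i=2^{-m\nu_i}\pi_i^mf_i$.

We couple $P_1$ and $P_2$ one position at a time. Given the two prefixes drawn so far, let $Q_i$ be the law under $P_i$ of the next symbol, conditioned on the prefix of component $i$. Draw the next pair from a coupling that attains $K(Q_1,Q_2)$. The resulting law $P$ has marginals $P_1$ and $P_2$, because the law of each next symbol depends only on its own prefix and agrees with the corresponding conditional of $P_i$.

Choosing a uniform position and drawing the prefixes from $P$ makes $(Q_1,Q_2)$ a mixture. By the chain rule for relative entropy,

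$$
D(P_i\|\pi_i^m)=md_i,\qquad D(P\|\pi^m)=m\bar K.
$$

It follows that $\mathbb E_{P_i}\log f_i=m(\nu_i+d_i)$. Since $f_i\le1$, we have $d_i\le-\nu_i$, so this mixture is allowed in (5). Jensen's inequality gives

$$
\log Z_{\{i\}}=m\nu_i+\log\mathbb E_{P_i}\frac{a_i^m}{\pi_i^m}\ge m(\nu_i+\alpha_i).
$$

If $\bar K<\infty$, then (8) with $u=\pi^mf_1f_2$ gives

$$
\log Z_{\{1,2\}}\ge m(\nu_1+\nu_2+d_1+d_2-\bar K).
$$

If $\bar K=\infty$, this inequality is trivial. Together with the value of $Z_\emptyset$, these bounds prove part 1.

*Part 2.* Fix a mixture allowed in (5), taking the values $(Q_1^j,Q_2^j)$ with probabilities $\lambda_j>0$. Divide the positions into blocks of lengths $m_j$ with $m_j/m\to\lambda_j$. Choose types $\hat Q_i^j$ for length $m_j$ that converge to $Q_i^j$. Let $A_i$ be the set of strings in $\mathcal X_i^m$ whose $j$-th block has type $\hat Q_i^j$ for every $j$. Since $\pi_i>0$, we have $\pi_i^m(A_i)=2^{-md_i+o(m)}$.

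Put $f_i=2^{m(\nu_i+d_i)}\mathbf 1_{A_i}$, which is at most 1. The ratio $a_i^m/\pi_i^m$ is constant on $A_i$, so

$$
\operatorname{val}(f_i)=2^{m\nu_i+o(m)},\qquad Z_{\{i\}}=2^{m(\nu_i+\alpha_i)+o(m)}.
$$

Summing over the joint types of each block gives

$$
\pi^m(A_1\times A_2)\le\prod_j(m_j+1)^{|\mathcal X|}\,2^{-m_jK(\hat Q_1^j,\hat Q_2^j)}.
$$

The function $K$ is lower semicontinuous, because minimizing couplings have convergent subsequences and $D(\cdot\|\pi)$ is lower semicontinuous. Therefore

$$
\limsup_{m\to\infty}\frac1m\log Z_{\{1,2\}}\le\nu_1+\nu_2+d_1+d_2-\bar K,
$$

also when $\bar K=\infty$.

Proposition 3.6 turns $f_1$ and $f_2$ into channels with component vulnerabilities at least $\operatorname{val}(f_i)$ and joint vulnerability at most $4\max_TZ_T(f)$. Finally, take mixtures that approach the infimum in (5), and move along them sufficiently slowly as $m$ grows.

*Part 3.* For any channels, put $\nu_i=\frac1m\log V(\pi_i^m,C_i)\le0$. The sum of the component leakages minus the joint leakage equals

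$$
m(\nu_1+\nu_2)-\log V(\pi^m,C_1\times C_2)+m\log\frac{V(\pi)}{V(\pi_1)V(\pi_2)}.
$$

By part 1 this is at most $m\delta^-$. Applying part 2 to each fixed $\nu\le0$ gives $\liminf_m\Delta_m^-/m\ge\delta^-$. ∎
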